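# JOINT COMPACT LAW OF THE ITERATED LOGARITHM FOR MULTI-TIME-SCALE STOCHASTIC APPROXIMATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the almost sure limit set of a convergent stochastic approximation algorithm with any finite number of coupled time scales. We assume regularly varying stepsizes, enough moments for the noise, and stability of the successive Schur complements of the Jacobian. The limit set is in general neither an ellipsoid nor a product of ellipsoids: it is an explicit intersection of ellipsoidal cylinders, one for each time scale. For martingale or finite-state Markovian noise, the law holds around the zero of the mean field, under conditions that limit the separation of the time scales. When the noise is driven by independent variables and is mean-square Lipschitz in the iterate, no such limit is needed. For continuously differentiable mean fields, the same law and a joint central limit theorem then hold around a nonrandom sequence. Averaged algorithms are treated as an application.

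2020 *Mathematics Subject Classification:* 62L20, 60F15, 60F05.

*Key words:* Stochastic approximation, multiple time scales, limit set, averaging.

## 1. Introduction

Stochastic approximation began with the procedure of Robbins and Monro [20], which locates the zero of a function observed with noise, and with that of Kiefer and Wolfowitz [11], which locates a maximum. Many later procedures update several groups of variables with stepsizes of different orders. This is so for the two-time-scale algorithms of Borkar [2], now common in reinforcement learning. It is also so for the averaging method of Ruppert [21] and Polyak [19], which Mokkadem and Pelletier [17] recast as a two-time-scale algorithm. All of them are instances of

$$Z_n=Z_{n-1}+D_n\left[h(Z_{n-1})+R_n+c_n^{-1}\varepsilon_n\right],\qquad D_n=\operatorname{diag}(\gamma_{1,n}I_{d_1},\dots,\gamma_{k,n}I_{d_k}).\tag{1}$$

Here $Z_n\in\mathbb R^d$ has blocks $Z_{i,n}\in\mathbb R^{d_i}$, ordered from the fastest to the slowest, and $h$ has a zero $z^*$. The sequence $(R_n)$ is a perturbation and $(\varepsilon_n)$ is a noise. The factor $c_n$ is $1$ for Robbins–Monro procedures and is the differencing width for Kiefer–Wolfowitz procedures.

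For one time scale, exact almost sure rates are known; see Koval and Schwabe [13]. Mokkadem and Pelletier [15] showed that the limit points of the normalized error fill an ellipsoid. In [18], which is the starting point of this work, they obtained an ellipsoid for the slow block of the averaging algorithm. That block is linear and does not act on the fast one.

For two coupled time scales, Konda and Tsitsiklis [12] proved asymptotic normality in the linear case. Mokkadem and Pelletier [16] treated nonlinear fields with a quadratic remainder and stepsize exponents above $1/2$, and their proof gives almost sure upper bounds. Hu, Doshi and Eun [10] allowed Markovian noise, and Dalal, Szörényi and Thoppe [3] gave high-probability bounds for linear algorithms. In these results each block converges at the rate set by its own stepsize. Han, Li and Zhang [9] obtained this *decoupling* in mean square under a local linearity condition tied to the stepsizes, and showed that nonlinearity can destroy it. For more time scales, convergence is studied by Deb et al. [4], and rates for a modified algorithm by Zeng and Doan [23].

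To our knowledge, two questions remain open, even for $k=2$. What is the joint almost sure limit set of the blocks? What is left of the limit theory when decoupling fails? We answer both.

To describe the first answer, take $c_n=1$ and $\gamma_{i,n}=n^{-\alpha_i}$ with $0<\alpha_1<\dots<\alpha_k<1$. Suppose that $Z_n\to z^*$, that the stability and moment conditions of Section 2 hold, and that the perturbation and the nonlinear part of $h$ are negligible on the slowest scale. Suppose also that the asymptotic covariances $\Sigma_i$ of the blocks are invertible. Then the limit set of $\big((Z_{i,n}-z_i^*)/\sqrt{2\gamma_{i,n}\ln n}\big)_{i\le k}$ is almost surely

$$\Big\{x\in\mathbb R^d\ ;\ \sum_{j=i}^k x_j^\top\Sigma_j^{-1}x_j\le 1-\alpha_i\ \text{ for } i=1,\dots,k\Big\}.\tag{2}$$

For $k\ge2$ this convex body has corners, so it is not the ellipsoid of any covariance matrix.

Our second answer is that the failure of decoupling is a deterministic effect. Let the noise be driven by independent variables and be mean-square Lipschitz in the iterate. Then the condition on the nonlinear part can be dropped. For a continuously differentiable $h$, and however far apart the exponents are, the limit set is still (2) once $z^*$ is replaced by a nonrandom sequence $m_n$. Around $m_n$, the blocks are also asymptotically normal and independent. For twice continuously differentiable $h$, in the Robbins–Monro case, we compute the leading term of $m_n-z^*$.

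The inequalities in (2) come from a count. Up to time $n$, block $i$ makes about $n^{1-\alpha_i}$ nearly independent attempts, and these must pay for its own deviation and for those of all slower blocks. The same nested constraints govern Derrida's generalized random energy model [6]. Our separation of the blocks extends the changes of variables of [12, 16]. For the second answer we control the influence of each innovation, as Frikha and Menozzi [8] did for one time scale. The new ingredient there is an influence bound that is valid on all scales at once.

Section 2 contains the assumptions and the results. Section 3 applies them to averaged algorithms and to Markovian noise. The proofs are in Section 4.

## 2. Assumptions and main results

As in [18], a nonrandom positive sequence $(u_n)$ is in $\mathcal{GS}(\omega)$ if $n(1-u_{n-1}/u_n)\to\omega$. A matrix is *stable* if its eigenvalues have negative real parts. We set

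$$s_{i,n}=\sum_{t\le n}\gamma_{i,t},\qquad \ell_{i,n}=\ln s_{i,n},\qquad v_{i,n}=c_n^{-1}\sqrt{\gamma_{i,n}},\qquad a_{i,n}=v_{i,n}\sqrt{2\ell_{i,n}},\tag{3}$$

and $I_{i,n}=\{m\le n\,;\ s_{i,n}-s_{i,m}\le1\}$. For a sequence $f=(f_n)$, put

$$N_i(f)=\limsup_{n\to\infty}\ \frac1{a_{i,n}}\max_{m\in I_{i,n}}\Big|\sum_{t=m+1}^n\gamma_{i,t}f_t\Big|.\tag{4}$$

We call $f$ *negligible* if $N_i(f)=0$ for all $i$. This is a condition of Kushner–Clark type [14]. It holds when $f_n=o(a_{k,n})$.

The noise is adapted to a filtration $(\mathcal F_n)$, and $\Gamma_n=\mathbb E(\varepsilon_n\varepsilon_n^\top|\mathcal F_{n-1})$. We use the following assumptions.

**(A1)** $Z_n\to z^*$ a.s.

**(A2)**
- (i) $(c_n)\in\mathcal{GS}(-\tau)$ and $(\gamma_{i,n})\in\mathcal{GS}(-\alpha_i)$, with $0\le2\tau<\alpha_1\le\dots\le\alpha_k\le1$.
- (ii) For $i<k$, the ratio $\gamma_{i,n}/\gamma_{i+1,n}$ is eventually nondecreasing and tends to infinity.
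- (iii) The limits $\nu_i=\lim(n\gamma_{i,n})^{-1}$ and, for $i\le j$, $\lambda_{ij}=\lim\ell_{j,n}/\ell_{i,n}$ exist and are finite.

**(A3)** The matrix $H$ factors as $H=LU$, where $L$ is block lower triangular with identity diagonal blocks and $U$ is block upper triangular. With $\zeta_i=(\frac12-\tau)\nu_i$, each matrix $B_i=U_{ii}+\zeta_iI$ is stable.

**(A4)**
- (i) $\mathbb E(\varepsilon_n|\mathcal F_{n-1})=0$.
- (ii) For a nonrandom $\Gamma\ge0$ and each $i$, $\max_{m\in I_{i,n}}\big|\sum_{t=m+1}^n\gamma_{i,t}(\Gamma_t-\Gamma)\big|\to0$ a.s.
- (iii) For some $p>2/\alpha_1$, $\sup_n\mathbb E(|\varepsilon_n|^p|\mathcal F_{n-1})<\infty$ a.s.

**(A5)** For some $\eta>1$, $h(z)=H(z-z^*)+O(|z-z^*|^\eta)$ near $z^*$, and $a_{1,n}^\eta=o(a_{k,n})$.

**(A6)** For some $\rho\in\mathbb R^d$, the sequence $(R_n-a_{k,n}\rho)$ is a.s. negligible.

**Remark 1.** The $U_{ii}$ are the successive Schur complements $H_{11}$, $H_{22}-H_{21}H_{11}^{-1}H_{12}$, and so on. The matrix $H$ itself need not be stable. One has $\nu_i=0$ for $i<k$. If the exponents are distinct, (A2)(ii) is automatic and $\lambda_{ij}=(1-\alpha_j)/(1-\alpha_i)$ for $i<j$. Condition (A4)(ii) holds whenever $\Gamma_n\to\Gamma$ a.s.

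Define

$$\Sigma_i(T)=\int_0^Te^{uB_i}\,(L^{-1}\Gamma L^{-\top})_{ii}\,e^{uB_i^\top}du,\qquad\Sigma_i=\Sigma_i(\infty),\tag{5}$$

$$K=\Big\{(\Sigma_1^{1/2}u_1,\dots,\Sigma_k^{1/2}u_k)\ ;\ \sum_{j=i}^k\lambda_{ij}|u_j|^2\le1\ \text{ for }i=1,\dots,k\Big\}.\tag{6}$$

**Theorem 1.** *Let $(Z_n)$ satisfy* (1) *and* (A1)–(A6). *Almost surely, the sequence $\big((Z_{i,n}-z_i^*)/a_{i,n}\big)_{i\le k}$ is relatively compact and its limit set is $b+K$, where $b_i=0$ for $i<k$ and $b_k=-B_k^{-1}(L^{-1}\rho)_k$.*

To remove (A5), we consider algorithms of the form

$$Z_n=Z_{n-1}+D_n\left[h_n(Z_{n-1})+c_n^{-1}e_n(Z_{n-1},\xi_n)\right],\tag{7}$$

where $Z_0,\xi_1,\xi_2,\dots$ are independent and $h_n,e_n$ are nonrandom measurable functions. The next two conditions are required for large $n$ and for $z,z'$ in a neighbourhood of $z^*$.

**(B1)** $h_n$ is continuously differentiable, and its Jacobian at $z$ tends to $H$ as $(n,z)\to(\infty,z^*)$.

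**(B2)** $e_n(z,\xi_n)$ is centred, and its covariance tends to $\Gamma$ as $(n,z)\to(\infty,z^*)$. For some $C$ and some $p>2/\alpha_1$,
$$\mathbb E|e_n(z,\xi_n)|^p\le C,\qquad\mathbb E|e_n(z,\xi_n)-e_n(z',\xi_n)|^2\le C|z-z'|^2.$$

**Theorem 2.** *Let $(Z_n)$ satisfy* (7), (A1)–(A3), (B1) *and* (B2). *There is a nonrandom sequence $m_n\to z^*$ with the following properties.*

1) *Almost surely, $\big((Z_{i,n}-m_{i,n})/a_{i,n}\big)_{i\le k}$ is relatively compact and its limit set is $K$.*

2) *$\big((Z_{i,n}-m_{i,n})/v_{i,n}\big)_{i\le k}$ converges in law to $\mathcal N(0,\operatorname{diag}(\Sigma_1,\dots,\Sigma_k))$.*

Suppose now that $c_n=1$ and that $h_n=h$ is twice continuously differentiable near its zero $z^*$. If $\alpha_1>1/2$, then (A5) holds and Theorem 1 applies. The next result covers the other exponents.

**Theorem 3.** *In this situation, assume the hypotheses of Theorem 2 and $\alpha_1\le1/2$. Set*
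$$\Xi=\operatorname{diag}(\nu_iI_{d_i}),\qquad q=\tfrac12\mathbb E\,[D^2h(z^*)(W,W)],\qquad W\sim\mathcal N(0,\operatorname{diag}(\Sigma_1,0,\dots,0)).$$
*Then Theorem 2 holds with a sequence satisfying $m_n=z^*+\gamma_{1,n}(b^*+o(1))$, where $b^*=-(H+\alpha_1\Xi)^{-1}q$.*

**Remark 2.** In Theorem 3, if $\gamma_{1,n}/a_{i,n}\to c<\infty$, the limit set of $(Z_{i,n}-z_i^*)/a_{i,n}$ is an ellipsoid centred at $cb_i^*$. If this ratio tends to infinity, then $(Z_{i,n}-z_i^*)/\gamma_{1,n}\to b_i^*$ a.s. Thus $m_n$ cannot in general be replaced by $z^*$.

Taking a continuous image of $K$ gives the following consequence.

**Corollary 1.** *Assume the hypotheses of Theorem 2, or those of Theorem 1 with $\rho=0$ and $m_n=z^*$. Let $\alpha_1<\dots<\alpha_k<1$, let the $\Sigma_i$ be invertible, and set*
$$Q_{i,n}=\frac{|\Sigma_i^{-1/2}(Z_{i,n}-m_{i,n})|^2}{2v_{i,n}^2\ln n}.$$
*The limit set of $(Q_{i,n})_{i\le k}$ is a.s. the polytope $\{x\in\mathbb R_+^k\,;\ x_i+\dots+x_k\le1-\alpha_i\text{ for all }i\}$. In particular, for $k=2$, almost surely,*
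$$\limsup_{n\to\infty}Q_{1,n}Q_{2,n}=\begin{cases}(1-\alpha_1)^2/4&\text{if }2\alpha_2\le1+\alpha_1,\\(1-\alpha_2)(\alpha_2-\alpha_1)&\text{otherwise.}\end{cases}$$

## 3. Applications to averaged algorithms and to Markovian noise

### 3.1. Averaged algorithms

Let $\nu_k=0$ and, following [17, 18], set

$$Y_n=(1-\beta_n)Y_{n-1}+\beta_nZ_n,\qquad(\beta_n)\in\mathcal{GS}(-1),\quad n\beta_n\to1-2\tau.\tag{8}$$

Then $(Z_n,Y_{n-1})$ is an algorithm with $k+1$ time scales, the last stepsize being $\beta_{n-1}$. Its Jacobian is

$$\begin{pmatrix}H&0\\I&-I\end{pmatrix}=\begin{pmatrix}L&0\\U^{-1}&I\end{pmatrix}\begin{pmatrix}U&0\\0&-I\end{pmatrix}.$$

Hence $B_{k+1}=-I/2$, $\Sigma_{k+1}=H^{-1}\Gamma H^{-\top}$ and $\ell_{k+1,n}\sim\ln\ln n$. If $\alpha_k<1$, the enlarged algorithm satisfies (A2) with $\lambda_{i,k+1}=0$ for $i\le k$. Since $\beta_na_{1,n}=o(a_{k+1,n})$, we may replace $Y_{n-1}$ by $Y_n$ in the conclusions. This proves the following.

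**Corollary 2.** *Assume the hypotheses of Theorem 2 and $\alpha_k<1$. There are nonrandom sequences $(m_n)$ and $(\bar m_n)$ such that, almost surely,*
$$\left(\Big(\frac{Z_{i,n}-m_{i,n}}{a_{i,n}}\Big)_{i\le k},\ \sqrt{\frac{nc_n^2}{2\ln\ln n}}\,(Y_n-\bar m_n)\right)$$
*is relatively compact with limit set $K\times\{((1-2\tau)H^{-1}\Gamma H^{-\top})^{1/2}u\,;\ |u|\le1\}$.*

The second factor is the centred ellipsoid of [18]. For example, take a convergent Kiefer–Wolfowitz algorithm with $0<2\tau<\alpha_1<1$, whose observation errors are i.i.d., centred, and have a moment of order $p>2/\alpha_1$. Let the regression function be twice continuously differentiable, with negative definite Hessian at its maximizer. The central difference quotients $h_n$ then satisfy (B1), so Corollary 2 applies without a third derivative.

Corners of a less obvious kind occur already for the averaged Robbins–Monro algorithm. Take $k=1$, $c_n=1$, $R_n=0$, $\beta_n=1/n$ and $\gamma_{1,n}=(\ln n)^a/n$ for $n\geq2$, with $a>0$. Assume (A1) and (A3)–(A5), with $\Gamma_n\to\Gamma>0$. Theorem 1 applies to the enlarged algorithm, with $\lambda_{12}=1/(1+a)$. The limit set of
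$$(2\ln\ln n)^{-1/2}\big(\gamma_{1,n}^{-1/2}(Z_n-z^*),\ \sqrt n\,(Y_n-z^*)\big)$$
is therefore
$$\{(x,y)\,;\ x^\top\Sigma_1^{-1}x+y^\top H^\top\Gamma^{-1}Hy\le1+a,\quad y^\top H^\top\Gamma^{-1}Hy\le1\}.$$

### 3.2. Algorithms with Markovian noise

Let $(M_n)$ be an irreducible Markov chain on a finite set, independent of $Z_0$, with transition matrix $P$ and invariant law $\pi$. Consider
$$Z_n=Z_{n-1}+D_nF(Z_{n-1},M_n),$$
where $F$ is locally Lipschitz in $z$. Set $c_n=1$ and $h(z)=\sum_y\pi(y)F(z,y)$. The gradient temporal-difference methods of Sutton et al. [22], run along a finite chain, have this form with $F$ affine, in which case (A5) is no restriction.

**Corollary 3.** *Assume* (A1)–(A3), (A5) *and $\gamma_{1,n}=o(a_{k,n})$. Then the conclusion of Theorem 1 holds with $b=0$, where $\Gamma$ is the asymptotic covariance of $n^{-1/2}\sum_{t\le n}F(z^*,M_t)$.*

*Proof.* We use the Poisson equation, as in Benveniste et al. [1]. The equation $u-Pu=F-h$ has a solution $u(z,y)$ that is locally Lipschitz in $z$. With $J_n=Pu(Z_n,M_n)$, recursion (1) holds with
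$$\varepsilon_n=u(Z_{n-1},M_n)-J_{n-1},\qquad R_n=J_{n-1}-J_n+O(\gamma_{1,n}).$$
The sequence $(J_n)$ is a.s. bounded, so summation by parts shows that $(R_n)$ is negligible. Conditions (A4)(i) and (iii) are clear.

Finally, $\Gamma_n=V(M_{n-1})+o(1)$ for a function $V$ with $\pi(V)=\Gamma$. A second Poisson equation writes $V(M_{n-1})-\Gamma$ as a bounded martingale difference plus a bounded telescoping term. By Step 1 of Section 4.3, its weighted sums in (A4)(ii) are $O(a_{i,n})$, and so tend to zero. ∎

## 4. Proofs

We take $z^*=0$. The letters $C$ and $c$ denote positive constants whose values may change. Fix $\kappa$ with $1/p<\kappa<\alpha_1/2$, and note that $\kappa(p-1)>1/2$.

Eventually $\gamma_{i,n}\ge c/n$. Thus, if $m\le n$ and $s_{i,n}-s_{i,m}$ stays bounded, so does $n/m$. In that case $n-m=O(1/\gamma_{i,n})$, the stepsizes and the sequences in (3) have the same order at times $m$ and $n$, and $\ell_{j,m}\sim\ell_{j,n}$ for all $j$. By (A2)(ii),

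$$s_{i,n}/s_{j,n}=O(\gamma_{i,n}/\gamma_{j,n})\qquad(i<j).\tag{9}$$

Let $(w_i)$ denote either of the families $(a_i)$ and $(v_i)$. Then $w_i\in\mathcal{GS}(\tau-\alpha_i/2)$, and (9) gives $\ell_{i,n}\le\ell_{j,n}+\ln(\gamma_{i,n}/\gamma_{j,n})+C$. Consequently,

$$\frac{w_{i,n-1}}{w_{i,n}}=1+(\zeta_i+o(1))\gamma_{i,n};\qquad\frac{w_{j,n}}{w_{i,n}}\to0\quad\text{and}\quad\frac{\gamma_{j,n}w_{i,n}}{\gamma_{i,n}w_{j,n}}\to0\quad(i<j).\tag{10}$$

By (A3), there are $\mu>0$ and inner-product norms on the blocks for which $\|I+\gamma U_{ii}\|\le1-(\zeta_i+4\mu)\gamma$ for small $\gamma>0$. Multiplying the $i$th norm by $M^i$ with $M$ large, we also arrange that $\sum_{j>i}\|U_{ij}\|\le\mu/(8k)$. We call these the *adapted norms*.

We shall compare the coupled and decoupled linear recursions

$$x_n=x_{n-1}+D_n[Hx_{n-1}+f_n],\tag{11}$$

$$y_{i,n}=y_{i,n-1}+\gamma_{i,n}[U_{ii}y_{i,n-1}+(L^{-1}f_n)_i].\tag{12}$$

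In the first lemma, the sequences take values either in $\mathbb R^d$ or in $L^2(\Omega;\mathbb R^d)$. We write $N_i^w$ for (4) with the corresponding norm and with $w_i$ in place of $a_i$.

**Lemma 1.** *For arbitrary initial values:*

1) $\limsup\|y_{i,n}\|/w_{i,n}\le CN_i^w(f)$.

2) *If all the $N_j^w(f)$ are finite, then $\|x_{i,n}-y_{i,n}\|=o(w_{i,n})$ for all $i$.*

3) *If $(u_n)\in\mathcal{GS}(-\omega)$ with $\omega\le\frac12-\tau$, and $\|f_n\|=o(u_n+\|x_{n-1}\|)$, then $\|x_n\|=o(u_n)$.*

Call a martingale difference noise *regular* if $|\varepsilon_n|\le Cn^\kappa$, $|\Gamma_n|\le C$, and the convergence in (A4)(ii) is uniform on $\Omega$. Let $G_{i,n}=y_{i,n}/v_{i,n}$, where $y$ solves (12) from zero with $f_n=c_n^{-1}\varepsilon_n$. By (10), with a nonrandom $o(1)$,

$$G_{i,n}=\big(I+\gamma_{i,n}(B_i+o(1))\big)G_{i,n-1}+\sqrt{\gamma_{i,n}}\,(L^{-1}\varepsilon_n)_i.\tag{13}$$

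**Lemma 2.** *Let the noise be regular. Almost surely, $N_i(c^{-1}\varepsilon)<\infty$ for all $i$, and $(G_{i,n}/\sqrt{2\ell_{i,n}})_{i\le k}$ is bounded with limit set $K$. Moreover, $(G_{i,n})_{i\le k}$ converges in law, with its second moments, to $\mathcal N(0,\operatorname{diag}(\Sigma_i))$.*

The last two lemmas concern a localized form of (7):

$$X_n=X_{n-1}+D_n\left[HX_{n-1}+\varphi_n(X_{n-1})+c_n^{-1}\hat e_n(X_{n-1},\xi_n)\right].\tag{14}$$

Here the $\varphi_n$ are globally Lipschitz, with constants tending to zero. The vectors $\hat e_n(x,\xi_n)$ are centred, bounded by $2n^\kappa$, and Lipschitz in $x$ for the $L^2$ norm, uniformly in $n$. Their covariances tend to $\Gamma$ uniformly in $x$. We write $X^{l,x}$ for the solution equal to $x$ at time $l$, and set
$$g(n,l)=\sum_{j=1}^k\sqrt{\gamma_{j,n}\gamma_{j,l}}\ e^{-\mu(s_{j,n}-s_{j,l})}\,\mathbf 1_{n\ge l}.$$

**Lemma 3.** *There is $n_0$ such that, if $n\ge l\ge n_0$ and $x-x'=c_l^{-1}D_lz$, then*
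$$\|X_n^{l,x}-X_n^{l,x'}\|_2\le C|z|\,c_n^{-1}g(n,l).$$

**Lemma 4.** *Let $X$ solve* (14) *from a nonrandom point at some time at least $n_0$, and let $f_n=\varphi_n(X_{n-1})-\mathbb E\varphi_n(X_{n-1})$. Then $f$ is a.s. negligible, and $N_i^v(f)=0$ in $L^2$ for all $i$.*

Section 4.1 derives the theorems from these lemmas, which are proved in Sections 4.2–4.5.

### 4.1. Proofs of Theorems 1, 2 and 3

**Claim 1.** *Under* (A2)–(A4) *and* (A6), *the conclusion of Theorem 1 holds for any solution of* (11) *with $f_n=c_n^{-1}\varepsilon_n+R_n$.*

We first reduce to a regular noise. By Egorov's theorem, there are nonrandom $C$ and $\delta_n\downarrow0$ such that, with probability as close to one as we wish, the conditional moments in (A4)(iii) are at most $C$ and the maxima in (A4)(ii) are at most $\delta_n$, for all $n$. Whether these bounds hold at time $n$ is known at time $n-1$. From the first failure on, replace the noise by i.i.d. bounded centred vectors with covariance $\Gamma$, on an enlarged space. We may thus assume that (A4) holds uniformly on $\Omega$.

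Next, replace $\varepsilon_n$ by $\varepsilon_n\mathbf 1_{|\varepsilon_n|\le n^\kappa}$ minus its conditional mean. The new noise is regular. Since $\kappa p>1$, the change is a.s. $O(n^{-\kappa(p-1)})$. Divided by $c_n$ it is $o(a_{k,n})$, so it can be moved into $R_n$.

Lemmas 1 and 2 now give $x_{i,n}=y_{i,n}+o(a_{i,n})$. Split $y$ according to the three parts of $f$.

- The noise contributes $v_{i,n}G_{i,n}$.
- The negligible part contributes $o(a_{i,n})$, by Lemma 1(1).
- The term $a_{k,n}\rho$ contributes $o(a_{i,n})$ for $i<k$. For $i=k$, (10) shows that $a_{k,n}b_k$ solves (12) with a forcing term $a_{k,n}(\rho+o(1))$, so the contribution is $a_{k,n}(b_k+o(1))$.

Claim 1 therefore follows from Lemma 2.

*Proof of Theorem 1.* Let $x$ be as in Claim 1, so that $x_n=O(a_{1,n})$. Then $Z-x$ solves (11) with forcing term $h(Z_{n-1})-HZ_{n-1}$. By (A1) and (A5), this term is $o(a_{1,n}+|Z_{n-1}-x_{n-1}|)$. Lemma 1(3) gives $Z_n=O(a_{1,n})$ a.s. Hence $h(Z_{n-1})-HZ_{n-1}=o(a_{k,n})$ by (A5). Adding this term to $R_n$, we apply Claim 1 to $Z$ itself. ∎

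*Proof of Theorem 2.* By (A1), there are nonrandom radii $r_n\to0$ such that a.s. $|Z_{n-1}|\le r_n$ eventually. Enlarge them so that $r_n/v_{1,n}\to\infty$. Let $\Pi_n$ and $\Pi_n'$ be the projections onto the centred balls of radii $r_n$ and $n^\kappa$. Set

$$\bar e_n(x)=\mathbb E\,\Pi_n'e_n(\Pi_nx,\xi_n),\qquad\hat e_n(x,\xi)=\Pi_n'e_n(\Pi_nx,\xi)-\bar e_n(x),$$
$$\varphi_n(x)=h_n(\Pi_nx)-H\Pi_nx+c_n^{-1}\bar e_n(x).$$

The map $I-\Pi_n'$ is $1$-Lipschitz and vanishes on the ball of radius $n^\kappa$. By (B2) and the Cauchy–Schwarz inequality, $|\bar e_n|\le Cn^{-\kappa(p-1)}$, and $\bar e_n$ has Lipschitz constant $O(n^{-\kappa p/2})=o(c_n)$. So $\varphi_n$ and $\hat e_n$ have the properties required in (14).

By the Borel–Cantelli lemma, $Z$ a.s. obeys (14) from some time on. The probability that $Z_n=X_n^{l,Z_l}$ for all $n\ge l$ thus tends to one as $l\to\infty$. Since $Z_l$ is independent of $(\xi_n)_{n>l}$, it suffices to prove both assertions for every $X=X^{l,x}$ with $l\geq n_0$, using a common centring. We take
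$$m_n=\mathbb EX_n^{n_0,0}.$$

The difference $X-m$ solves (11) with the regular noise $\varepsilon_n=\hat e_n(X_{n-1},\xi_n)$ and the perturbation
$$R_n=\big[\varphi_n(X_{n-1})-\mathbb E\varphi_n(X_{n-1})\big]+\mathbb E\big[\varphi_n(X_{n-1})-\varphi_n(X_{n-1}^{n_0,0})\big].$$
Lemma 4 handles the first term. By Lemma 3, applied conditionally at time $l$, the second is $O(c_n^{-1}g(n-1,l))$. This is $o(v_{k,n})$, because $s_{k,n}\to\infty$ and $s_{j,n}/\ln n\to\infty$ for $j<k$.

Claim 1 now gives Part 1, which together with (A1) implies $m_n\to0$. In $L^2$, orthogonality gives $N_i^v(c^{-1}\varepsilon)<\infty$, and we have $N_i^v(R)=0$. Lemma 1 yields $\|(X_{i,n}-m_{i,n})/v_{i,n}-G_{i,n}\|_2\to0$, and Part 2 follows from Lemma 2. ∎

*Proof of Theorem 3.* Let $X=X^{n_0,0}$, and let $x$ solve (11) with $f_n=\hat e_n(X_{n-1},\xi_n)$. By Lemma 1(2), $x_n/v_{1,n}-(G_{1,n},0,\dots,0)\to0$ in $L^2$. Since $|\varphi_n(z)|\le o(1)|z|+o(\gamma_{1,n})$, Lemma 1(3) gives $\|X_n-x_n\|_2=o(v_{1,n})$.

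Hence $X_n/v_{1,n}$ converges in law to $W$, and its squared norm is uniformly integrable. Taylor's formula and $r_n/v_{1,n}\to\infty$ then give $\mathbb E\varphi_n(X_{n-1})=\gamma_{1,n}(q+o(1))$. This is the forcing term in the equation (11) satisfied by $m$.

The matrix $H+\alpha_1\Xi=L(U+\alpha_1\Xi)$ is invertible, by (A3) and $\alpha_1\le1/2$. Moreover,
$$(\gamma_{1,n}-\gamma_{1,n-1})b^*=-\gamma_{1,n}D_n(\alpha_1\Xi b^*+o(1)),\qquad Hb^*+q=-\alpha_1\Xi b^*.$$
So $m_n-\gamma_{1,n}b^*$ solves (11) with a forcing term $o(\gamma_{1,n})$. Lemma 1(3) completes the proof. ∎

### 4.2. Proof of Lemma 1

For Part 1 we omit the index $i$. Fix $T$ with $\|e^{TB}\|\le1/4$, and let $0\le s_n-s_m\le T+1$. Subtract from $y$ the partial sums of its forcing term, and use Gronwall's inequality and (10). This gives
$$\frac{y_n}{w_n}=\big(e^{(s_n-s_m)B}+o(1)\big)\frac{y_m}{w_m}+r_{m,n},\qquad\|r_{m,n}\|\le CN^w(f)+o(1).$$
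Along times whose $s$-spacings tend to $T$, the matrix factor eventually has norm at most $1/2$. This proves the bound at those times, and the same formula extends it to the intermediate ones.

For the other parts, set $P_n=D_nL^{-1}D_n^{-1}$. Both $P_n$ and its inverse are block lower triangular with identity diagonal blocks. Their $(i,j)$ blocks are $O(\gamma_{i,n}/\gamma_{j,n})$ for $j<i$. The matrix $D_n^{-1}(P_n-P_{n-1})$ is strictly block lower triangular and obeys the same bound, since $1/n=O(\gamma_{i,n})$. Therefore $\tilde x_n=P_nx_n$ satisfies

$$\tilde x_n=\tilde x_{n-1}+D_n\big[(U+E_n)\tilde x_{n-1}+L^{-1}f_n\big],\tag{15}$$

where $U+E_n=\big(U+D_n^{-1}(P_n-P_{n-1})\big)P_{n-1}^{-1}$. Multiplying out shows that $E_n\to0$ and that $(E_n)_{ij}=O(\gamma_{i,n}/\gamma_{j,n})$ for $j<i$.

We use the following elementary fact. If nonnegative sequences satisfy

$$z_{i,n}\le(1-3\mu\gamma_{i,n})z_{i,n-1}+\gamma_{i,n}\big(\mu\max_jz_{j,n-1}+o(1)\big),\tag{16}$$

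then they tend to zero. Indeed, $\max(1,\max_jz_{j,n})$ is eventually nonincreasing, so they are bounded. Since $\sum_n\gamma_{i,n}=\infty$, each upper limit is then at most one third of the largest one.

For Part 2, take $z_{i,n}=\|\tilde x_{i,n}-y_{i,n}\|/w_{i,n}$ in the adapted norms. The terms in row $i$ of the bracket in (15) that are absent from (12) have norm
$$o(w_{i,n})\max_j\|\tilde x_{j,n-1}\|/w_{j,n-1},$$
by (10). By Part 1, this is $o(w_{i,n})(1+\max_jz_{j,n-1})$. So (16) holds. Finally, $\|x_{i,n}-\tilde x_{i,n}\|=O(\sum_{j<i}\gamma_{i,n}w_{j,n}/\gamma_{j,n})=o(w_{i,n})$.

For Part 3, eventually $u_{n-1}/u_n\le1+(\zeta_i+\mu)\gamma_{i,n}$ for every $i$. Then (15) gives (16) for $z_{i,n}=\|\tilde x_{i,n}\|/u_n$, in the adapted norms. ∎

### 4.3. Proof of Lemma 2

We use two classical results.

- *Freedman's inequality* [7]. Let a real martingale start from zero, with increments bounded by $M$ and total conditional variance at most $V$. Its maximal modulus exceeds $\sqrt{2Vx}+2Mx$ with probability at most $2e^{-x}$.
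- *The Gärtner–Ellis lower bound* [5, Theorem 2.3.6]. Suppose that $A_n\to\infty$ and $A_n^{-2}\ln\mathbb Ee^{A_n\sigma^\top S_n}\to\sigma^\top\Sigma\sigma/2$ for all $\sigma$. Then $\liminf A_n^{-2}\ln\mathbb P(|S_n/A_n-\Sigma^{1/2}u|<\delta)\ge-|u|^2/2$ for all $u$ and all $\delta>0$.

**Step 1: oscillations.** Let $0<\theta\le1$. Apply Freedman's inequality, with $x=2\ln r$, to the coordinates of $\sum\sqrt{\gamma_{i,t}}\,\varepsilon_t$ on the windows $\{t\,;\ r\theta<s_{i,t}\le(r+2)\theta\}$. The variance is at most $C\theta$. The increments are $O(t^{-c})$, because $\kappa<\alpha_1/2$.

By the Borel–Cantelli lemma, the sums over $(m,n]$ with $s_{i,n}-s_{i,m}\le\theta$ are eventually at most $C\sqrt{\theta\ell_{i,n}}$. The same argument with weights $\gamma_{i,t}/c_t$ gives $N_i(c^{-1}\varepsilon)\le C$. By Lemma 1(1) and (13), a.s. for large $n$,

$$|G_{i,n}|\le C\sqrt{\ell_{i,n}},\qquad|G_{i,n}-G_{i,m}|\le C\sqrt{\theta\ell_{i,n}}\quad\text{if }0\le s_{i,n}-s_{i,m}\le\theta.\tag{17}$$

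Here $C$ is nonrandom and independent of $\theta$.

Let $\Phi_i(n,m)$ be the product of the matrix factors in (13) from time $m+1$ to time $n$. Its norm is at most $Ce^{-\mu(s_{i,n}-s_{i,m})}$. It equals $e^{(s_{i,n}-s_{i,m})B_i}+o(1)$ when $s_{i,n}-s_{i,m}$ is bounded. Set
$$G_i(m,n)=G_{i,n}-\Phi_i(n,m)G_{i,m}=\sum_{t=m+1}^n\sqrt{\gamma_{i,t}}\,\Phi_i(n,t)(L^{-1}\varepsilon_t)_i.$$
If $s_{i,n}-s_{i,m}\to T$, this differs from $G_{i,n}$ by at most $Ce^{-\mu T}\sqrt{\ell_{i,n}}$ eventually a.s., and by at most $Ce^{-\mu T}$ in $L^2$.

**Step 2: Laplace transforms.** Let $J\subset\{1,\dots,k\}$. For $j\in J$, let $t_j\le n$ be nonrandom times with $s_{j,n}-s_{j,t_j}\to T$, and put $m=\min_jt_j$. Let $1\le A_n=O(\sqrt{\ln n})$. We claim that, for fixed vectors $\sigma_j$ and uniformly on $\Omega$,

$$A_n^{-2}\ln\mathbb E\Big[\exp\Big(A_n\sum_{j\in J}\sigma_j^\top G_j(t_j,n)\Big)\Big|\mathcal F_m\Big]\to\frac12\sum_{j\in J}\sigma_j^\top\Sigma_j(T)\sigma_j.\tag{18}$$

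Write the exponent as $A_n\sum_t\chi_t^\top\varepsilon_t$. The $\chi_t$ are nonrandom, $\sum|\chi_t|^2=O(1)$, and $A_n\max_t|\chi_t|t^\kappa\to0$. Hence, uniformly,
$$\ln\mathbb E\big(e^{A_n\chi_t^\top\varepsilon_t}\big|\mathcal F_{t-1}\big)=\tfrac12A_n^2\,\chi_t^\top\Gamma_t\chi_t\,(1+o(1)).$$
The associated exponential martingale has conditional mean one. It therefore suffices to find the uniform limit of $\sum_t\chi_t^\top\Gamma_t\chi_t$.

The cross term between blocks $i<j$ is $O(\sqrt{\gamma_{j,n}/\gamma_{i,n}})$ and vanishes. In the $j$th diagonal term, $t\mapsto\Phi_j(n,t)$ is bounded and has bounded total variation. By summation by parts and (A4)(ii), we may replace $\Gamma_t$ by $\Gamma$. What remains is, up to $o(1)$, a Riemann sum for $\sigma_j^\top\Sigma_j(T)\sigma_j$. This proves (18).

Taking $A_n=1$ and then letting $T\to\infty$ gives the convergence in law and the convergence of second moments.

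**Step 3: the limit set is contained in $K$.** Fix $i$ and vectors with $\sum_{j\ge i}\sigma_j^\top\Sigma_j\sigma_j\le1$. Let $n_r$ be the first time at which $s_{i,n}\ge r\theta$. Apply (18) at $n=n_r$ with $A_n=\sqrt{2\ell_{i,n}}$. Markov's inequality gives
$$\mathbb P\Big(\sum_{j\ge i}\sigma_j^\top G_j(t_j,n_r)\ge(1+\delta)A_{n_r}\Big)\le r^{-1-2\delta+o(1)},$$
which is summable. Use Step 1 to pass to the $G_{j,n}$ and to all times $n$. Then let $T\to\infty$ and $\theta,\delta\to0$. By homogeneity and separability, a.s. every limit point $x$ of $(G_{j,n}/\sqrt{2\ell_{j,n}})_j$ satisfies
$$\sum_{j\ge i}\sqrt{\lambda_{ij}}\,\sigma_j^\top x_j\le\Big(\sum_{j\ge i}\sigma_j^\top\Sigma_j\sigma_j\Big)^{1/2}\quad\text{for all $i$ and all $\sigma$}.$$
Taking $\sigma$ supported by block $i$ shows that $x_i=\Sigma_i^{1/2}u_i$ for some $u_i$ in the range of $\Sigma_i$. Taking $\Sigma_j^{1/2}\sigma_j=\sqrt{\lambda_{ij}}\,u_j$ then gives the inequalities in (6).

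**Step 4: every point of $K$ is a limit point.** By density, it suffices to treat $u$ such that, for some $\delta>0$,
$$\sum_{j\ge i}\lambda_{ij}(|u_j|^2+\delta)<1\quad\text{for all }i.$$
We produce the required deviations one after another, on disjoint time intervals, starting with the slowest block.

Fix $T>0$ and $\theta\in(0,1]$. Let $\mathsf n_i(m)$ and $\mathsf n_i'(m)$ be the first times at which $s_{i,n}-s_{i,m}$ reaches $T$ and $T+2$, respectively. Define
$$\mathcal E_i(m)=\Big\{\big|G_i(m,\mathsf n_i(m))/\sqrt{2\ell_{i,m}}-\Sigma_i(T)^{1/2}u_i\big|<\delta\Big\}.$$
Since (18) is uniform, the Gärtner–Ellis bound applies to any sequence of the conditional laws. Hence, for $m$ beyond a nonrandom time,

$$\mathbb P(\mathcal E_i(m)|\mathcal F_m)\ge p_{i,m}:=s_{i,m}^{-|u_i|^2-\delta}.\tag{19}$$

Set $\mathcal A_1(m)=\mathcal E_1(m)$. For $i\ge2$, put $t_0=\mathsf n_i(m)$, $t_{r+1}=\mathsf n_{i-1}'(t_r)$, and
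$$\mathcal A_i(m)=\mathcal E_i(m)\cap\bigcup_{0\le r<N}\mathcal A_{i-1}(t_r),\qquad N=\Big\lfloor\frac{\theta\,\gamma_{i-1,m}}{(T+3)\gamma_{i,m}}\Big\rfloor.$$
For large $m$, each interval $(t_r,t_{r+1}]$ increases $s_{i-1}$ by at most $T+3$. By (A2)(ii), it follows that $s_{i,t_N}-s_{i,t_0}\le\theta$. By induction, $\mathcal A_i(m)\in\mathcal F_{\mathsf n_i'(m)}$. We claim that

$$\mathbb P(\mathcal A_i(m)|\mathcal F_m)\ge c\,\min_{j\le i}\ \frac{s_{j,m}}{s_{i,m}}\,p_{j,m}\cdots p_{i,m}.\tag{20}$$

For $i=1$ this is (19). Suppose it holds for $i-1$. The ratios $t_r/m$ are bounded, so each of the $N$ successive attempts has conditional probability at least
$$q_m=c\min_{j<i}\frac{s_{j,m}}{s_{i-1,m}}\,p_{j,m}\cdots p_{i-1,m}.$$
The left side of (20) is thus at least
$$p_{i,m}\big(1-(1-q_m)^N\big)\ge\tfrac12p_{i,m}\min(1,Nq_m).$$
By (9), $N\ge cs_{i-1,m}/s_{i,m}$, and (20) follows.

By the choice of $u$, eventually $s_{j,m}p_{j,m}\cdots p_{k,m}\ge1$ for every $j$. Therefore $\mathbb P(\mathcal A_k(m)|\mathcal F_m)\ge c/s_{k,m}$. Along the iterates of $\mathsf n_k'$, the sequence $s_{k,m}$ grows linearly. Lévy's conditional Borel–Cantelli lemma shows that $\mathcal A_k(m)$ a.s. occurs infinitely often.

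On $\mathcal A_k(m)$, events of types $\mathcal E_k,\dots,\mathcal E_1$ are completed at times $n_k\le\dots\le n_1$, and $s_{i,n_1}-s_{i,n_i}\le\theta$ for every $i$. By Step 1, at the single time $n=n_1$ and for all $i$,
$$\big|G_{i,n}/\sqrt{2\ell_{i,n}}-\Sigma_i(T)^{1/2}u_i\big|\le\delta+Ce^{-\mu T}+C\sqrt\theta+o(1).$$
Let $T\to\infty$ and $\theta,\delta\to0$ along sequences. The limit set is closed, so it contains $(\Sigma_i^{1/2}u_i)_i$. ∎

### 4.4. Proof of Lemma 3

Let $u_{i,n}$ be the adapted $L^2$ norm of block $i$ of $P_n(X_n^{l,x}-X_n^{l,x'})$, and let $\bar u_n=\max_iu_{i,n}$. We apply (15) to this difference. The new noise term is orthogonal to the others. So, for $n>l\ge n_0$ with $n_0$ large,

$$u_{i,n}^2\le\Big[\big(1-(\zeta_i+4\mu)\gamma_{i,n}\big)u_{i,n-1}+\frac\mu{4k}\gamma_{i,n}\bar u_{n-1}\Big]^2+C\gamma_{i,n}^2c_n^{-2}\bar u_{n-1}^2.\tag{21}$$

We construct a supersolution. With $\mu_j=\zeta_j+2\mu$, set
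$$\pi_{j,n}=\gamma_{j,l}\prod_{t=l+1}^n(1-\mu_j\gamma_{j,t}),\qquad S_n=\sum_j\pi_{j,n},\qquad\psi_{i,n}=\sum_{j\ge i}\pi_{j,n}-\frac1{2k}\sum_{j<i}\frac{\gamma_{i,l}}{\gamma_{j,l}}\pi_{j,n}.$$
For $t\ge n_0$, the numbers $\mu_j\gamma_{j,t}$ decrease with $j$. Thus $(\gamma_{i,l}/\gamma_{j,l})\pi_{j,n}\le\pi_{i,n}$ for $j<i$. Together with (A2)(ii), this gives

$$\tfrac12\sum_{j\ge i}\pi_{j,n}\le\psi_{i,n}\le S_n,\qquad S_{n-1}\le2k\,\frac{\gamma_{1,n}}{\gamma_{i,n}}\,\psi_{i,n-1}.\tag{22}$$

Again by (A2)(ii), $\gamma_{i,l}\gamma_{j,n}/\gamma_{j,l}\ge\gamma_{i,n}$ for $j<i$. Hence
$$\psi_{i,n}-\psi_{i,n-1}\ge\gamma_{i,n}\Big[-\mu_i\sum_{j\ge i}\pi_{j,n-1}+\frac\mu k\sum_{j<i}\pi_{j,n-1}\Big].$$
The ratios $\gamma_{i,l}/\gamma_{j,l}$ with $j<i$ are small when $n_0$ is large. It follows that

$$\psi_{i,n}\ge\big(1-(\zeta_i+4\mu)\gamma_{i,n}\big)\psi_{i,n-1}+\frac\mu{2k}\gamma_{i,n}S_{n-1}.\tag{23}$$

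Since $P_l(x-x')=c_l^{-1}D_lL^{-1}z$, we have $u_{i,l}\le M\psi_{i,l}$ with $M=C|z|/c_l$. Suppose that $u_{i,n-1}\le M\psi_{i,n-1}$ for all $i$. Substitute these bounds, and $\bar u_{n-1}\le MS_{n-1}$, in (21). The resulting bracket is at least $M\psi_{i,n-1}/2$. By $\sqrt{y^2+y'}\le y+y'/(2y)$ and (22), the last term of (21) adds to it at most
$$CM\gamma_{i,n}^2c_n^{-2}S_{n-1}^2/\psi_{i,n-1}\le CM\,v_{1,n}^2\,\gamma_{i,n}S_{n-1}.$$
As $v_{1,n}\to0$, this is at most $M\frac\mu{4k}\gamma_{i,n}S_{n-1}$ for large $n_0$. Then (23) gives $u_{i,n}\le M\psi_{i,n}$.

By induction, $\bar u_n\le MS_n$ for all $n\ge l$. Finally, (10) yields
$$c_l^{-1}\pi_{j,n}\le\sqrt{\gamma_{j,l}}\ v_{j,n}\,e^{-\mu(s_{j,n}-s_{j,l})},$$
and the lemma follows because $P_n^{-1}$ is bounded. ∎

### 4.5. Proof of Lemma 4

Fix $i$. For a large integer $r$, let $W_0=\{t\,;\ r<s_{i,t}\le r+2\}$ and $n=\max W_0$, so that $|W_0|\le C/\gamma_{i,n}$. Let $\delta_n$ be the largest Lipschitz constant of the $\varphi_t$ with $t\in W_0$; it tends to zero.

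For an interval $W\subset W_0$, set $S_W=\sum_{t\in W}\gamma_{i,t}f_t$. Expand $S_W$ into martingale differences $\Delta_l$ with respect to the innovations $\xi_l$. Given the past, $X_l$ is a fixed vector plus $c_l^{-1}D_l\hat e_l$. By the Markov property and Lemma 3, the conditional expectation of $S_W$ at time $l$ is a Lipschitz function of $\hat e_l$, with constant
$$\Lambda_l=C\delta_n\gamma_{i,n}c_n^{-1}\sum_{t\in W}g(t-1,l).$$
Consequently $|\Delta_l|\le4\Lambda_ll^\kappa$, and the conditional variance of $\Delta_l$ is at most $C\Lambda_l^2$. We claim that

$$\sum_l\Lambda_l^2\le C\delta_n^2v_{i,n}^2\,\gamma_{i,n}|W|,\qquad\max_l\Lambda_ll^\kappa\le C\delta_nv_{i,n}\,n^{-c}.\tag{24}$$

Let $g_j$ be the $j$th term of $g$. The sums $\sum_{t\ge l}\gamma_{j,t}e^{-\mu(s_{j,t}-s_{j,l})}$ and $\sum_{l\le t}\gamma_{j,l}e^{-\mu(s_{j,t}-s_{j,l})}$ are bounded. The Cauchy–Schwarz inequality gives

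$$\Big(\sum_{t\in W}g_j(t-1,l)\Big)^2\le C\sum_{t\in W,\ t>l}\gamma_{j,l}\,e^{-\mu(s_{j,t-1}-s_{j,l})}.\tag{25}$$

Summing over $l$ proves the first bound in (24). For the second, choose $\epsilon>0$ with $\kappa+2\epsilon<\alpha_1/2$ and distinguish two cases.

- If $l\le n^{1-\epsilon}$, the exponentials in (25) are $O(n^{-c})$, and $\gamma_{j,l}l^{2\kappa}$ is bounded.
- If $l>n^{1-\epsilon}$, then $\sum_{t\in W}g_j(t-1,l)\le C\sqrt{\gamma_{j,l}/\gamma_{j,n}}\le Cn^\epsilon$.

In both cases $l^\kappa\sum_{t\in W}g_j(t-1,l)\le Cn^{-c}\gamma_{i,n}^{-1/2}$, which proves (24).

The first bound in (24) gives $\|S_W\|_2\le C\delta_nv_{i,n}$. Every interval occurring in (4) lies in some $W_0$, so $N_i^v(f)=0$ in $L^2$.

For the almost sure assertion, bisect $W_0$ repeatedly. There are $O(\ln n)$ generations, and generation $m$ has at most $2^m$ intervals, of length at most $C2^{-m}/\gamma_{i,n}$. Apply Freedman's inequality to each of them, with $x=2\ell_{i,n}+m$. Outside an event of probability at most
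$$2d\sum_m2^me^{-m}s_{i,n}^{-2}=O(r^{-2}),$$
every interval $W$ of every generation $m$ satisfies
$$|S_W|\le C\delta_nv_{i,n}\Big(2^{-m/2}\sqrt{\ell_{i,n}+m}+n^{-c}\ln n\Big).$$
Any subinterval of $W_0$ is a disjoint union of at most two intervals from each generation. Outside the same event, therefore, $\max_{W\subset W_0}|S_W|\le C\delta_na_{i,n}$. The Borel–Cantelli lemma gives $N_i(f)=0$ a.s. ∎
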